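# A sharp two-thirds law for relaxation accelerated two-sweep modulus-based iterations with scalar parameters and $H$-compatible point splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Liu proposed a relaxation accelerated two-sweep modulus-based iteration for linear complementarity problems and left the choice of its parameters open. We determine how much this choice can gain on symmetric $H_+$-matrices whose comparison matrix has Jacobi radius at most $1-\varepsilon$. We consider constant scalar parameters, point splittings with one lower triangular solve per step, and error bounds that are uniform in the dimension. If both splittings are $H$-compatible, the best possible convergence factor is $1-\Theta(\varepsilon^{2/3})$ as $\varepsilon\to0$. An explicit Jacobi-type iteration attains this order from all initial vectors. The matching lower bound comes from a local instability and a family of periodic orbits. For the accelerated overrelaxation version of Li, Wang and Liu, the best factor is only $1-\Theta(\varepsilon)$.

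## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad r:=Az+q\ge0,\qquad z^Tr=0 .$$
Discretized obstacle and free boundary problems are typical sources [5]. Their matrices are often symmetric $M$-matrices whose Jacobi radius is close to one.

Bai [1] combined the modulus reformulation of van Bokhoven [4] with a matrix splitting, so that each step requires only a cheap linear solve. Zheng and Yin [20] used two splittings. Wu and Li [19] brought in a second previous iterate, and this two-sweep method was developed further in [2, 14, 16]. Li, Wang and Liu [12] combined two splittings, a diagonal shift and a relaxation parameter $\theta$ in the relaxation accelerated two-sweep modulus-based matrix splitting (RATMMS) method. For $H_+$-matrices they gave convergence conditions for $H$-compatible splittings and for an accelerated overrelaxation version, RATMAOR. Their conditions let $\theta$ exceed one only by a margin tied to the diagonal dominance of $A$, whereas their best experiments use $\theta=1.7$ and $1.9$. They ask for a theory of optimal parameters.

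Parameter selection remains a theme of the recent survey [10], and the parameters in [17] are found by numerical search. Extrapolation and momentum for these problems, including work of Liu and Zhang on modulus iterations, are reviewed in [18]. We know of no earlier determination of the best order attainable by RATMMS.

For $\theta>1$ the method resembles Polyak's heavy-ball method [15]. Lessard, Recht and Packard [11] showed that the latter can cycle. Goujaud, Taylor and Dieuleveut [9] proved that each of its tunings either cycles on some smooth strongly convex function or is slow on quadratics, and Fotopoulos et al. [7] extended this to one dimension. We borrow the strategy of playing cycles against local rates. Their theorems do not apply here, because they choose the nonlinearity freely and ours is the absolute value. The answer is also different, since a partial acceleration survives.

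In this paper $A$ is a symmetric $H_+$-matrix whose comparison matrix has Jacobi radius at most $1-\varepsilon$. The parameters are constant scalars, the splittings are point splittings, and convergence factors are uniform in the dimension. Section 3 gives the precise definitions. In this setting we prove the following.

1. With $H$-compatible splittings and small $\varepsilon$, the best convergence factor lies between $1-20\varepsilon^{2/3}$ and $1-\varepsilon^{2/3}/40$.
2. Reaching this order with such splittings forces the modulus parameter to be of size $\varepsilon^{2/3}\operatorname{diag}(A)$. This is far below the customary range $\Omega\ge\frac12\operatorname{diag}(A)$.
3. For RATMAOR, no choice of the parameters gives a factor below $1-4\varepsilon/(1-\varepsilon)$, and the order $\varepsilon$ is attained.

These results locate the limit of this family of methods. A factor $1-c\sqrt\varepsilon$ is available outside it, from the modulus method with exact solves [6] or the accelerated projected gradient method [3, 13].

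Section 2 collects notation and standard lemmas. Section 3 defines the iterations, and Section 4 proves the upper and lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Absolute values and the relations $\le$ and $<$ are entrywise. We put $x_\pm=(|x|\pm x)/2$. The symbol $\preceq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean norm, and $\rho(\cdot)$ is the spectral radius.

Write $A=D-L-U=D-B$, where $D$ is diagonal and $L$, $U$ are strictly lower and upper triangular. The comparison matrix is $\langle A\rangle=|D|-|B|$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\rho(D^{-1}|B|)<1$. A symmetric $H_+$-matrix with $B\ge0$ is a Stieltjes matrix. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

For $0<\varepsilon<1$, let $\mathcal A_\varepsilon$ be the set of symmetric $H_+$-matrices, of all orders, with $\rho(D^{-1}|B|)\le1-\varepsilon$. Each satisfies $\varepsilon D\preceq A\preceq2D$. We write $\|x\|_D=\|D^{1/2}x\|$.

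**Lemma 2.1** ([1, 5]). *Let $A$ be positive definite or an $H_+$-matrix, and let $\Omega$ be a positive diagonal matrix. For each $q$, the equation*
$$(\Omega+A)x=(\Omega-A)|x|-q\tag{1}$$
*has a unique solution $x^*$. The solution of LCP$(q,A)$ is $z^*=|x^*|+x^*$, with $r^*=\Omega(|x^*|-x^*)$.*

Every vector is the solution of (1) for some $q$. We may therefore prescribe $x^*$ instead of $q$.

**Lemma 2.2** ([13]). *If $\nabla\Phi$ is $1$-Lipschitz, then $\Phi(x+d)\le\Phi(x)+\nabla\Phi(x)^Td+\frac12\|d\|^2$.*

**Lemma 2.3** (Routh–Hurwitz [8]). *If $c_0,\dots,c_4>0$ and $c_1c_2<c_0c_3$, then $\sum_{i=0}^4c_is^i$ has a zero with positive real part.*

## 3. Relaxation accelerated two-sweep modulus-based schemes

The method of [12] contains diagonal matrices $\Omega_1,\Omega_2,\Omega_3$. The first is removed by the substitution $x\mapsto\Omega_1x$. We write $\Omega$ for $\Omega_2$ and absorb $\Omega_3$ into the first splitting. The two splittings are then $A=M-N=(A+G)-G$.

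**Method 3.1** (RATMMS [12]). *Choose $x^{(0)},x^{(1)}\in\mathbb R^n$. For $k=1,2,\dots$, solve*
$$(\Omega+M)x^{(k+1)}=N\big[\theta x^{(k)}+(1-\theta)x^{(k-1)}\big]+(\Omega-A-G)|x^{(k)}|+G|x^{(k-1)}|-q,\tag{2}$$
*and put $z^{(k+1)}=|x^{(k+1)}|+x^{(k+1)}$.*

A **scheme** is Method 3.1 with
$$\Omega=\omega D,\qquad M=m_0D-m_1L,\qquad G=n_0D+n_1L+n_2U,$$
where $\omega>0$ and $\omega+m_0\ne0$. The seven real numbers $\theta,\omega,m_0,m_1,n_0,n_1,n_2$ may depend on $\varepsilon$, but not on $A$, $q$ or $k$. Both splittings are $H$-compatible for all $A\in\mathcal A_\varepsilon$ exactly when
$$m_0\ge1,\qquad n_0\ge0,\qquad m_1,n_1,n_2\in[0,1].$$
We then call the scheme **$H$-compatible**. This places no restriction on $\theta$ or $\omega$.

A scheme **has rate** $\delta\in(0,1)$ if there is a constant $C$ such that
$$\|x^{(k)}-x^*\|_D\le C(1-\delta)^k\big(\|x^{(0)}-x^*\|_D+\|x^{(1)}-x^*\|_D\big)\tag{3}$$
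for all $A\in\mathcal A_\varepsilon$ and all $q$, $x^{(0)}$, $x^{(1)}$ and $k$. The constant may depend in any way on $\varepsilon$ and on the scheme. As in [12], the error is measured in $x$, which encodes both $z$ and $r$.

**Remark 3.1.** The RATMAOR method with parameters $\alpha,\beta$ and $\Omega_3=\omega_3D$ is the scheme with $m_0=\omega_3+1/\alpha$, $m_1=\beta/\alpha$ and $G=L$. As in the experiments of [12], we allow $\omega_3=0$. The Jacobi, Gauss–Seidel and SOR versions in [12] are special cases.

The optimal order will be attained by the following $H$-compatible scheme. It costs one matrix–vector product per step.

**Method 3.2.** *For $0<\omega\le1/40$, use Method 3.1 with*
$$\Omega=\omega D,\qquad M=4D,\qquad G=0,\qquad\theta=2-\sqrt{40\omega}.$$

**Remark 3.2.** Take $\Omega=M=2D$ and $G=(1-\theta)N$. Then (2) becomes
$$z^{(k+1)}=\big(y-\tfrac12D^{-1}(Ay+q)\big)_+,\qquad y=\theta z^{(k)}+(1-\theta)z^{(k-1)}.$$
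For $\theta=2/(1+\sqrt{\varepsilon/2})$ this is the accelerated projected gradient method, which needs $O(\varepsilon^{-1/2})$ steps per digit [3, Chapter 10]. Its second splitting is not $H$-compatible. Thus the compatibility hypothesis of [12] has a real cost.

## 4. Convergence analysis

We first prove the upper bound. It does not use the $H$-matrix property.

**Theorem 4.1.** *Let $A$ be symmetric positive definite with $\varepsilon D\preceq A\preceq2D$. Let $0<\omega\le1/40$ and $\delta=\frac1{40}\min\{\omega,\varepsilon/\sqrt\omega\}$. For every $q$, all initial vectors and all $k\ge1$, Method 3.2 satisfies*
$$\|x^{(k)}-x^*\|_D\le4\omega^{-3/4}(1-\delta)^{k-1}\big(\|x^{(0)}-x^*\|_D+\|x^{(1)}-x^*\|_D\big).$$

*Proof.* We use an energy plus a cross term, as is usual for damped second-order systems. The essential choice is to weight both by $(A+\omega I)^{-1}$.

Scaling $x$ by $D^{1/2}$ reduces the problem to $D=I$. Put
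$$\eta=\sqrt{40\omega}\le1,\qquad c=\eta/5,\qquad p=4+\omega,$$
$$K=(1-\eta)N,\qquad\Gamma=pI-K=A+\omega I+\eta N,\qquad R=(A+\omega I)^{-1}.$$
These matrices commute, and $2I\preceq N\preceq4I$. Also $\omega=c\eta/8$ and $cp\le\eta$. Write $\langle u,v\rangle=u^TRv$, $[u]_X=\langle Xu,u\rangle$ and $[u]=[u]_I$. Then
$$[u]_\Gamma=\|u\|^2+\eta[u]_N\ge\|u\|^2+2\eta[u].\tag{4}$$

Let
$$u_k=x^{(k)}-x^*,\quad d_k=u_k-u_{k-1},\quad\phi_k=x^{(k)}_+-x^*_+,\quad\psi_k=x^{(k)}_--x^*_-,$$
so that $u_k=\phi_k-\psi_k$. Equations (1) and (2) give
$$K(d_{k+1}-d_k)+\Gamma d_{k+1}=-2(A\phi_k-\omega\psi_k).\tag{5}$$
Define the nonnegative quantities
$$F_k=[\phi_k]_A+\omega[\psi_k],\qquad\zeta_k=-\phi_k^T\psi_k=(x_+^{(k)})^Tx_-^*+(x_-^{(k)})^Tx_+^* .$$
The function $\Phi(x)=\frac12\|x_+-x^*_+\|^2+x_-^Tx_+^*$ has the $1$-Lipschitz gradient $x_+-x_+^*$. Its values $\Phi_k=\Phi(x^{(k)})$ satisfy $0\le2\Phi_k\le\|\phi_k\|^2+2\zeta_k$.

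*The energy.* Pair (5) with $d_{k+1}$ in $\langle\cdot,\cdot\rangle$. Since $K\succeq0$ and $R(A\phi_k-\omega\psi_k)=\phi_k-\omega R(u_k+2\psi_k)$,
$$\tfrac12[d_{k+1}]_K-\tfrac12[d_k]_K+[d_{k+1}]_\Gamma\le-2\phi_k^Td_{k+1}+2\omega\langle u_k,d_{k+1}\rangle+4\omega\langle\psi_k,d_{k+1}\rangle .$$
By Lemma 2.2, convexity and Young's inequality, the three terms on the right are at most
$$2\Phi_k-2\Phi_{k+1}+\|d_{k+1}\|^2,\qquad\omega[u_{k+1}]-\omega[u_k],\qquad c\omega[\psi_k]+\tfrac\eta2[d_{k+1}],$$
respectively. By (4), the quantity $E_k=\frac12[d_k]_K+2\Phi_k-\omega[u_k]$ therefore satisfies
$$E_{k+1}-E_k\le-\tfrac32\eta[d_{k+1}]+cF_k .\tag{6}$$

*The cross term.* Pair (5) with $u_k=\phi_k-\psi_k$. The right side becomes $-2F_k-2\zeta_k$, because $R(A+\omega I)=I$. With $W_k=\langle Kd_k,u_k\rangle+\frac12[u_k]_\Gamma$, the left side is $W_{k+1}-W_k-[d_{k+1}]_{K+\Gamma/2}$. Hence
$$W_{k+1}-W_k\le p[d_{k+1}]-2F_k-2\zeta_k .\tag{7}$$
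Put $V_k=E_k+cW_k+\frac\eta2[d_k]$. From (6) and (7),
$$V_k-V_{k+1}\ge\tfrac\eta2[d_k]+cF_k+2c\zeta_k .\tag{8}$$

*The size of $V_k$.* Since $cK\preceq\Gamma/5$ and $\Gamma\succeq2\eta I$,
$$c|\langle Kd,u\rangle|\le\tfrac12[d]_K+\tfrac c{10}[u]_\Gamma,\qquad\omega[u]\le\tfrac c{16}[u]_\Gamma .$$
It follows that
$$\tfrac c3\|u_k\|^2\le V_k\le4[d_k]+2\Phi_k+\tfrac35c[u_k]_\Gamma .\tag{9}$$

Let $\Lambda=\max\{1/\omega,\sqrt\omega/\varepsilon\}$. Along an eigenvector of $A$ with eigenvalue $a\ge\varepsilon$, the eigenvalue of $\Gamma$ is at most $\min\{p,a+\omega+4\eta\}$. The components along that eigenvector satisfy $(\phi-\psi)^2\le(a^{-1}+\omega^{-1})(a\phi^2+\omega\psi^2)$. Therefore
$$[u_k]_\Gamma\le\Big(2+\frac4\omega+\frac{4\eta+\omega}\varepsilon\Big)F_k\le30\Lambda F_k .$$
Since $c\ge\sqrt\omega$, we also have $\|\phi_k\|^2\le(1+\omega/\varepsilon)F_k\le2\Lambda cF_k$. Finally, $1\le\Lambda c$ and $8\le\Lambda\eta$. Thus (8) and (9) yield $V_k\le20\Lambda(V_k-V_{k+1})$, and so
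$$V_{k+1}\le(1-2\delta)V_k\le(1-\delta)^2V_k.$$

Lemma 2.2 at $x^*$ gives $2\Phi_1\le\|u_1\|^2$. With $R\preceq\omega^{-1}I$, inequality (9) then gives $V_1\le5\omega^{-1}(\|u_0\|+\|u_1\|)^2$. The left inequality of (9) completes the proof. $\square$

For the lower bounds we pass to problems of order one and two. Let $J\ge0$ be symmetric with $\rho(J)\le1-\varepsilon$. Its diagonal need not vanish. The **$J$-model** of a scheme is the recurrence (2) with $D,L,U$ replaced by $I,J/2,J/2$, so that $A$ becomes $I-J$.

**Lemma 4.1.** *If a scheme has rate $\delta$, then each of its $J$-models is well defined and satisfies (3) in the Euclidean norm.*

*Proof.* Let $S$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere. Put
$$A_m=I-\tfrac12(S+S^T)\otimes J.$$
This is a Stieltjes matrix in $\mathcal A_\varepsilon$, with unit diagonal, $L_m=\frac12S\otimes J$ and $U_m=L_m^T$. Let $P_m$ and $P$ denote the matrix $\Omega+M$ for $A_m$ and for the model.

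For $A_m$, take $x^*<0$ and $x^{(0)}=x^{(1)}=x^*+u<0$. Then $x^{(2)}-x^*=u-2\omega P_m^{-1}u$. Since $u$ is an arbitrary small vector, (3) gives $\|P_m^{-1}\|\le(2C+1)/(2\omega)$ for all $m$.

The isometry $Z_my=m^{-1/2}(y^T,\dots,y^T)^T$ commutes with $|\cdot|$. Both $L_mZ_m-\frac12Z_mJ$ and $U_mZ_m-\frac12Z_mJ$ tend to zero in norm. Hence $\|Py\|=\lim\|P_mZ_my\|$, and $P$ is nonsingular.

Consider a model orbit $x^{(k)}$ with data $q$ and fixed point $x^*$. Run the scheme on $A_m$ from $Z_mx^{(0)},Z_mx^{(1)}$, with the vector $q_m$ whose solution is $Z_mx^*$. Then $\|q_m-Z_mq\|\to0$. By induction on $k$ and the bound on $P_m^{-1}$, the iterates satisfy $\|x_m^{(k)}-Z_mx^{(k)}\|\to0$ for each $k$. Now let $m\to\infty$ in (3). $\square$

**Remark 4.1.** All our lower bounds go through Lemma 4.1, so they need (3) only for Stieltjes matrices. If $m_1=0$ and $n_1=n_2$, no limit is required: for $A=\left(\begin{smallmatrix}I&-J\\-J&I\end{smallmatrix}\right)$, vectors of the form $(y^T,y^T)^T$ follow the model exactly. For these Jacobi-type schemes the lower bounds hold on matrices of order at most four, even if $C$ may depend on $A$ and $q$.

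In the scalar model $J=1-\varepsilon$, the matrices $A$, $N$, $G$ and $\Omega+M$ become $\varepsilon$, $\sigma$, $\nu$ and $p$, where
$$\sigma=m_0-1+\big(1-\tfrac{m_1}2\big)(1-\varepsilon),\qquad\nu=n_0+\tfrac{n_1+n_2}2(1-\varepsilon),\qquad p=\omega+\varepsilon+\sigma .$$
Near a fixed point of sign $\pm$, the error obeys a linear recurrence with characteristic polynomial
$$\chi_\pm(\lambda)=p\lambda^2-\sigma(\theta\lambda+1-\theta)\mp\big[(\omega-\varepsilon-\nu)\lambda+\nu\big].$$
Put $Q_\pm(s)=\frac12(1-s)^2\chi_\pm\big(\frac{1+s}{1-s}\big)$. Expanding gives
$$Q_+(s)=\mu_+s^2+g_+s+\varepsilon,\qquad Q_-(s)=\mu_-s^2+g_-s+\omega,$$
where
$$g=\omega+\varepsilon+(2-\theta)\sigma,\qquad g_\pm=g\pm\nu,\qquad\mu_+=\theta\sigma+\omega-\nu,\qquad\mu_-=\theta\sigma+\varepsilon+\nu .$$
A bar denotes the same quantity for the scalar model $J=0$. It is obtained by replacing $(\varepsilon,\sigma,\nu)$ with $(1,\bar\sigma,\bar\nu)$, where $\bar\sigma=m_0-1$ and $\bar\nu=n_0$.

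**Lemma 4.2.** *Suppose that a scheme has rate $\delta$. Then all coefficients of $Q_\pm$ and $\bar Q_\pm$ are positive, and*
$$2\nu<g_+\le\frac{4\varepsilon}\delta,\qquad\bar g_-\le\frac{4\omega}\delta,\qquad\delta^2\le\frac{2\varepsilon}p .\tag{10}$$
*If the scheme is $H$-compatible, then $\sigma\ge(1-\varepsilon)/2$, $0\le\bar\sigma\le\sigma$, $0\le\bar\nu\le\nu$, and*
$$1-\varepsilon-\nu\le\bar g_-\le\bar g_+\le1+\omega+g_+ .\tag{11}$$

*Proof.* By Lemma 4.1, a model orbit that starts close enough to a fixed point without zero entries keeps its signs forever. Hence all characteristic roots at such a point have modulus at most $1-\delta$.

If $\lambda_1,\lambda_2$ are the roots of $\chi_+$, then
$$Q_+(s)=\varepsilon(1+t_1s)(1+t_2s),\qquad t_i=\frac{1+\lambda_i}{1-\lambda_i}.$$
The $t_i$ are real or conjugate, with $\operatorname{Re}t_i>0$ and $|t_i|\le2/\delta$. Thus $\mu_+>0$ and $0<g_+\le4\varepsilon/\delta$. The same argument applies to the other three polynomials. Moreover, $2\nu=g_+-g_-<g_+$ and $2\varepsilon/p=(1-\lambda_1)(1-\lambda_2)\ge\delta^2$.

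For an $H$-compatible scheme, the bounds on $\sigma$, $\bar\sigma$ and $\bar\nu$ follow from the definitions. We have $\bar g_\pm=1-\varepsilon+g'\pm\bar\nu$, where $g'=\omega+\varepsilon+(2-\theta)\bar\sigma$ lies between the positive numbers $\omega+\varepsilon$ and $g$. This gives (11). $\square$

**Theorem 4.2.** *If a scheme with $G=L$ has rate $\delta$, then $\delta<4\varepsilon/(1-\varepsilon)$. This applies to RATMAOR for all $\alpha,\beta,\theta,\omega,\omega_3$ for which it is defined. The RATMAOR scheme with $\alpha=\theta=\omega=1$ and $\beta=\omega_3=0$ has rate $\varepsilon/2$.*

*Proof.* Here $2\nu=1-\varepsilon$, so the first claim follows from (10).

For the last claim, scale to $D=I$. The errors satisfy
$$2|u_{k+1}|\le(|B|+|U|)|u_k|+|L||u_{k-1}|.$$
Let $t=1-\varepsilon/2$, so that $t^2>1-\varepsilon$, and put $v=\sum_{j\ge0}(t^{-2}|B|)^j(|u_0|+t^{-1}|u_1|)$. Then $|B|v\le t^2v$, and induction gives $|u_k|\le t^kv$. Since $|B|$ has norm at most $1-\varepsilon$, we have $\|v\|\le C(\varepsilon)(\|u_0\|+\|u_1\|)$. $\square$

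By (10), a fast scheme must have small $g_+$. The next lemma shows that if $g_+$ is too small, a solution with both active and inactive constraints is unstable.

**Lemma 4.3.** *Suppose that an $H$-compatible scheme has some rate, with $\omega\le1/40$ and $\varepsilon\le0.16\,\omega$. Then $g_+>\sqrt\omega/5$.*

*Proof.* Put $\tau=\sqrt\omega\le0.16$ and
$$v=\frac{(1,\sqrt\tau)^T}{\sqrt{1+\tau}},\qquad w=\frac{(-\sqrt\tau,1)^T}{\sqrt{1+\tau}},\qquad J=(1-\varepsilon)vv^T .\tag{12}$$
Consider the $J$-model at $x^*=(1,-1)^T$. The first column of its characteristic matrix is the first column of $\chi_+vv^T+\bar\chi_+ww^T$. The second is the second column of $\chi_-vv^T+\bar\chi_-ww^T$. Multiplying on the left by the rotation $(v,w)^T$ shows that the determinant is
$$\frac{\chi_+\bar\chi_-+\tau\chi_-\bar\chi_+}{1+\tau}.$$
As in Lemma 4.2, its zeros lie in the open unit disc. Hence $Q_+\bar Q_-+\tau Q_-\bar Q_+=\sum c_is^i$ has no zero with positive real part. All $c_i$ are positive, and
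$$\begin{aligned}
c_0&\ge\tau\omega=\tau^3,\qquad c_3\ge\mu_+\bar g_-,\\
c_1&=g_+\omega+\varepsilon\bar g_-+\tau g_-+\tau\omega\bar g_+,\\
c_2&=\mu_+\omega+g_+\bar g_-+\varepsilon\bar\mu_-+\tau\mu_-+\tau g_-\bar g_++\tau\omega\bar\mu_+ .
\end{aligned}$$

Suppose that $g_+\le\tau/5$. Then $g_-\le g\le g_+\le0.032$, $\nu\le0.016$ and $\varepsilon\le0.004$. The number $\mu=\theta\sigma=2\sigma+\omega+\varepsilon-g$ is at least $1-g\ge0.96$. From (11) and the definitions,
$$0.98\le\bar g_\pm\le1.06,\qquad0.98\mu\le\mu_\pm\le1.03\mu,\qquad\bar\mu_\pm\le\mu+1.016\le2.1\mu .$$
Estimating the terms in the order displayed gives
$$\begin{aligned}
c_1&\le(0.032+0.17+0.2+0.17)\tau^2\le0.58\,\tau^2,\\
c_2&\le(0.165+0.221+0.054+1.03+0.036+0.053)\mu\tau\le1.6\,\mu\tau .
\end{aligned}$$
Thus $c_1c_2\le0.93\mu\tau^3<0.96\mu\tau^3\le c_0c_3$. This contradicts Lemma 2.3. $\square$

**Theorem 4.3.** *If an $H$-compatible scheme has rate $\delta$, then $\delta\le(4\omega+2\varepsilon)/(1-\varepsilon)$. If also $\varepsilon\le\omega\le1/40$, then*
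$$\delta\le20\min\{\omega,\varepsilon/\sqrt\omega\}.$$

*Proof.* By (10) and (11), $1-\varepsilon\le\bar g_-+\nu\le(4\omega+2\varepsilon)/\delta$. For $\varepsilon\le\omega\le1/40$ this gives $\delta\le7\omega$, which settles the case $\omega\le\varepsilon^{2/3}$. Otherwise $\varepsilon\le\omega^{3/2}\le0.16\,\omega$. Lemma 4.3 and (10) then give $\delta\le20\varepsilon/\sqrt\omega$. $\square$

Theorem 4.1 is therefore sharp up to a constant for every $\omega\in[\varepsilon,1/40]$. To exclude larger $\omega$, we construct periodic orbits. The recurrence below describes a ball bouncing on an elastic floor. Time discretization lets the ball gain energy in a bounce, and this gain can balance a weak damping.

**Lemma 4.4.** *There is an absolute constant $c_*>0$ with the following property. Let $0<h\le2$, and let $f:\mathbb R^2\to\mathbb R$ be continuous with*
$$|f(y,y')|\le c_*\big(h^{3/2}|y-y'|+h^2|y|\big).$$
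*Then the recurrence*
$$y_{k+1}-2y_k+y_{k-1}=h\,(y_k)_--1+f(y_k,y_{k-1})\tag{13}$$
*has a periodic solution that takes both signs.*

*Proof.* Write $h=4\sin^2\xi$ with $0<\xi\le\pi/4$. All implied constants in this proof are absolute.

*Step 1: the sign pattern.* The orbit will have $j$ negative terms followed by $l$ positive terms. Put
$$w=\frac1{l\sin^2\xi}+\cot(j\xi)\cot\xi,\qquad\Delta=1+l\tan\xi\cot(j\xi)=(lw-1)\tan^2\xi .$$
We claim that positive integers $j,l$ can be chosen so that
$$\frac\pi4\le j\xi\le\frac{3\pi}4,\qquad l\asymp\xi^{-1},\qquad|w|\le\frac34,\qquad|\Delta|^{-1}=O(\xi^{-1}).\tag{14}$$

For small $\xi$, take $j=\lfloor2\pi/(3\xi)\rfloor$ and the largest $l$ for which $w\ge1/4$. As $\xi\to0$ we have $\cot(j\xi)\to-1/\sqrt3$ and $l\xi\to\sqrt3$. Increasing $l$ by one lowers $w$ by $1/(l(l+1)\sin^2\xi)$, which tends to $1/3$. Hence $1/4\le w\le3/4$ and $\Delta\ge(l/4-1)\tan^2\xi$ for small $\xi$. So (14) holds for $\xi$ below some absolute $\xi_0>0$.

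For $\xi\ge\xi_0$, let $j$ be an integer nearest to $\pi/(2\xi)$. Then
$$|\cot(j\xi)|\cot\xi\le\frac{\tan(\xi/2)}{\tan\xi}\le\frac12.$$
With $l_0=\lceil4/\sin^2\xi\rceil$, both $l=l_0$ and $l=2l_0$ give $|w|\le3/4$. Since $2\Delta(l_0)-\Delta(2l_0)=1$, one of them gives $|\Delta|\ge1/3$. This proves the claim.

*Step 2: the unperturbed orbit.* Let $T=j+l$ and define
$$\begin{aligned}
\hat y_k&=-\frac1h-\frac{l\cos((2k-j-1)\xi)}{4\sin(j\xi)\sin\xi}&&(0\le k\le j+1),\\
\hat y_k&=\hat y_j+\tfrac12(k-j)(T+1-k)&&(j\le k\le T+1).
\end{aligned}$$
The first formula gives
$$\hat y_1=\hat y_j=-\tfrac l4(1+w),\qquad\hat y_0=\hat y_{j+1}=\tfrac l4(1-w).$$
The two formulas therefore agree where they overlap, and $(\hat y_T,\hat y_{T+1})=(\hat y_0,\hat y_1)$. Extend $\hat y$ with period $T$. By (14),
$$\hat y_k\le\hat y_j\le-\tfrac l{16}\quad(1\le k\le j),\qquad\hat y_k\ge\hat y_{j+1}\ge\tfrac l{16}\quad(j<k\le T).$$
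Also $\hat y_k=O(\xi^{-2})$ and $\hat y_k-\hat y_{k-1}=O(\xi^{-1})$.

Let $\iota_k=1$ if $\hat y_k<0$, and $\iota_k=0$ otherwise. On $T$-periodic sequences define
$$(\mathcal Ly)_k=y_{k+1}-2y_k+y_{k-1}+h\iota_ky_k.$$
The two formulas show that $(\mathcal L\hat y)_k=-1$ for all $k$.

*Step 3: the inverse of $\mathcal L$.* In the variables $Y_k=(\xi y_k,\,y_k-y_{k-1})^T$, the equation $\mathcal Ly=b$ reads
$$Y_{k+1}=X_{\iota_k}Y_k+b_k\binom\xi1,\qquad X_0=\begin{pmatrix}1&\xi\\0&1\end{pmatrix},\qquad X_1=\begin{pmatrix}1-h&\xi\\-h/\xi&1\end{pmatrix}.$$
Both matrices are $I+O(\xi)$, and $T=O(\xi^{-1})$. Hence all products of at most $T$ of them are $O(1)$.

Both have determinant one, and $X_1$ has eigenvalues $e^{\pm2i\xi}$. The period map $X=X_0^lX_1^j$ therefore satisfies
$$\operatorname{tr}X=2\cos(2j\xi)-lh\frac{\sin(2j\xi)}{\sin2\xi},\qquad\det(I-X)=2-\operatorname{tr}X=4\Delta\sin^2(j\xi).$$
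By (14), $\|(I-X)^{-1}\|=O(\xi^{-1})$. The forcing accumulated over at most one period is $O(\xi^{-1})\|b\|_\infty$. There is thus a unique periodic solution, and it has $\|Y_k\|=O(\xi^{-2})\|b\|_\infty$. This gives $\|\mathcal L^{-1}\|_\infty=O(\xi^{-3})$.

*Step 4: the perturbation.* Consider the $T$-periodic sequences with $\|y-\hat y\|_\infty\le l/32$. They have the signs of $\hat y$, and $b(y)_k=f(y_k,y_{k-1})$ is $O(c_*\xi^2)$. Hence
$$\|\mathcal L^{-1}b(y)\|_\infty=O(c_*\xi^{-1}),$$
which is at most $l/32$ if $c_*$ is small enough. By Brouwer's theorem, the map $y\mapsto\hat y+\mathcal L^{-1}b(y)$ has a fixed point in this set. Since $-\iota_ky_k=(y_k)_-$, that fixed point solves (13). $\square$

**Theorem 4.4.** *There is an absolute constant $C_0$ such that every $H$-compatible scheme with rate $\delta$ satisfies $\delta\le C_0(\varepsilon/\omega)^{3/4}$.*

*Proof.* Put $\kappa=\varepsilon/\omega$. We may assume $\kappa\le1$. Take the scalar model $J=1-\varepsilon$ with $q=p$. Rearranging (2) gives (13), with $h=2\omega/p\in(0,2)$ and
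$$f(y,y')=-\frac{g(y-y')+\nu(|y|-|y'|)+2\varepsilon y_+}p .$$
Since $g>0$, $\nu\ge0$ and $2\varepsilon/p=\kappa h$, the bounds (10) give
$$|f(y,y')|\le\frac{2\kappa h}\delta|y-y'|+\kappa h|y|,\qquad h\ge\frac{\delta^2}\kappa .$$
By Lemma 4.1 every orbit converges, so the hypothesis of Lemma 4.4 must fail. Therefore $2\kappa/\delta>c_*\sqrt h$ or $\kappa>c_*h$. Inserting $h\ge\delta^2/\kappa$ gives $\delta^2<2\kappa^{3/2}/c_*$ in the first case and $\delta^2<\kappa^2/c_*$ in the second. Either implies the claim. $\square$

The preceding theorems give the optimal order and the sizes of the parameters that attain it.

**Corollary 4.1.** *Let $\delta_H(\varepsilon)$ be the supremum of the rates of all $H$-compatible schemes. For all sufficiently small $\varepsilon$,*
$$\frac1{40}\,\varepsilon^{2/3}\le\delta_H(\varepsilon)\le20\,\varepsilon^{2/3}.$$
*Moreover, suppose that a family of $H$-compatible schemes has rates at least $c\,\varepsilon^{2/3}$ as $\varepsilon\to0$, with $c>0$ fixed. Then*
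$$\omega\asymp\varepsilon^{2/3},\qquad(2-\theta)m_0\asymp\varepsilon^{1/3},\qquad n_0+n_1+n_2=O(\varepsilon^{1/3}).$$

*Proof.* The left inequality is Theorem 4.1 with $\omega=\varepsilon^{2/3}$. Theorems 4.3 and 4.4 give
$$\delta\le\begin{cases}6\varepsilon/(1-\varepsilon),&\omega<\varepsilon,\\20\min\{\omega,\varepsilon/\sqrt\omega\},&\varepsilon\le\omega\le1/40,\\C_0(40\varepsilon)^{3/4},&\omega>1/40.\end{cases}$$
This proves the right inequality. It also shows that $\delta\ge c\,\varepsilon^{2/3}$ forces $\omega\asymp\varepsilon^{2/3}$.

In that case Lemma 4.3 and (10) give $g_+\asymp\varepsilon^{1/3}$ and $0\le\nu<g_+/2$. Thus $\nu=O(\varepsilon^{1/3})$ and $(2-\theta)\sigma=g_+-\nu-\omega-\varepsilon\asymp\varepsilon^{1/3}$. Finally, $(1-\varepsilon)m_0/2\le\sigma\le m_0$. $\square$

## 5. Examples

The following examples are analytical. We report no numerical experiments.

**Example 5.1** (the standard test matrices). Example 5.1 of [12], taken from [1], uses the five-point Laplacian on an $m\times m$ grid plus $tI$, with $t>0$. These matrices lie in $\mathcal A_\varepsilon$ for $\varepsilon=t/(4+t)$. All but $O(m)$ of the $m^2$ row sums of $D^{-1}L$ and $D^{-1}U$ equal $(1-\varepsilon)/2$. After division by $4+t$, the matrices can therefore replace $A_m$ in the proof of Lemma 4.1 for $J=1-\varepsilon$.

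The bounds on $\delta$ in Theorems 4.2 and 4.4 use only this model. They hold even if (3) is required only for these test matrices, with all $m$ and $q$. In particular, every RATMAOR scheme has $\delta<t$ on them. For small $t$, Method 3.2 with $\omega=\varepsilon^{2/3}$ attains a rate of order $t^{2/3}$.

**Example 5.2** (a misleading linear analysis). Let $\varepsilon\le1/1600$, and take $M=4D$, $G=0$, $\theta=2$ and $\omega=\sqrt\varepsilon$. Suppose first that no constraint is active, so that $x^*>0$. An eigenvalue $a\in[\varepsilon,2]$ of $D^{-1}A$ gives two characteristic roots with
$$\lambda_1\lambda_2=\frac{4-a}{4+\omega},\qquad\sum_i(1-\lambda_i)=\frac{\omega+3a}{4+\omega},\qquad\prod_i(1-\lambda_i)=\frac{2a}{4+\omega}.$$
Nonreal roots have modulus at most $1-\omega/9$. Real roots are positive and satisfy $1-\lambda_i\ge2a/(\omega+3a)\ge\omega/2$. For $x^*<0$, the roles of $a$ and $\omega$ in the last two numerators are exchanged, and the same bounds follow. In both cases the local convergence factor is at most $1-\sqrt\varepsilon/9$.

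However, $g_\pm=\omega+\varepsilon\le\sqrt\omega/5$ and $\bar g_\pm=1+\omega$, so the estimates in the proof of Lemma 4.3 give $c_1c_2<c_0c_3$. Take $A=\left(\begin{smallmatrix}I&-J\\-J&I\end{smallmatrix}\right)$ with $J$ from (12). By Lemma 2.3, the solution $x^*=(1,-1,1,-1)^T$ has a characteristic root outside the closed unit disc. The scheme is thus unstable on a Stieltjes problem of order four.

**Example 5.3** (the need for symmetry). The classical support argument [13] rules out acceleration on general $H_+$-matrices. Let $A=I-(1-\varepsilon)S^T$ have order $n$, and take $q=(0,\dots,0,-1)^T$ and $x^{(0)}=x^{(1)}=0$. Then $x_i^*=\frac12(1-\varepsilon)^{n-i}$. For every scheme, $x^{(k)}$ is supported on the last $k-1$ coordinates. The error is therefore at least $\frac12(1-\varepsilon)^{k-1}$ for $1\le k\le n$. Since $\|x^*\|$ is bounded in $n$, estimate (3) cannot hold on these matrices with $\delta>\varepsilon$.

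## 6. Conclusions

For constant scalar parameters and $H$-compatible point splittings, the best dimension-independent rate of RATMMS on $\mathcal A_\varepsilon$ has order exactly $\varepsilon^{2/3}$. It requires a small modulus parameter, a relaxation parameter slightly below two, and an almost trivial second splitting. The second splitting of RATMAOR limits the rate to order $\varepsilon$, whatever the other parameters are.

The lower bounds do not cover arbitrary diagonal parameter matrices, parameters that change during the iteration, or splittings adapted to an individual matrix. Outside the case of Remark 4.1, they concern bounds uniform in the dimension, and the asymptotic factor for one fixed matrix may be better. We have not optimized the constants, and we do not know whether the exponent $3/4$ in Theorem 4.4 is sharp.
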